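# The Price of a Valid CDF in Off-Policy Risk Assessment

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy risk assessment evaluates risk functionals on an estimate of a target policy's reward CDF. However, the standard unbiased estimates are not themselves CDFs, and the standard repairs introduce bias. In this paper, we ask what it costs, at a given sample size $n$, to insist on a valid CDF. We introduce the *priority-weighted* estimator, an explicit convex combination of the logged observations. For every pair of policies and every $n\ge2$, its worst-case bias is the least that any valid estimator can have. Our main results are (i) a sharp variance inequality and (ii) a uniform concentration inequality of the same form as that for importance sampling. The variance inequality says that the second moment of the new weights is at most $2-1/n$ times that of the importance weights, and that no valid unbiased estimator can improve this constant. The effective sample size also drops by at most a universal additive constant. None of the results requires a minimum sample size beyond two, and the bounds on bias, variance and expected error do not require bounded weights.

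## 1 Introduction

Logged data from a contextual bandit can reveal much more about a new policy than its mean reward. Huang, Leqi, Lipton and Azizzadenesheli [1] proposed to estimate the policy's whole reward CDF and then read off its variance, conditional value-at-risk (CVaR) and other risks. Their procedure, OPRA, converts one sup-norm guarantee for the CDF into guarantees for all Lipschitz risk functionals.

Risk functionals take probability distributions as input, and neither unbiased estimator of [1] supplies one. The importance sampling (IS) estimate is monotone but has the wrong total mass. The doubly robust (DR) estimate has total mass one but need not be monotone. Clipping, self-normalizing and taking running maxima address these defects, at the expense of bias. For instance, clipped IS has bias of order $n^{-1/2}$ at the top of the reward range whenever the weights have positive finite variance. This is the order of its sampling error.

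The discussion in [1] asks which repair is best. We ask a prior question: *how much bias and variance does validity itself force?* We compare against all estimators and work at each fixed sample size. This includes samples so small that the constraint can leave almost no freedom.

Let $\pi$ be the target policy, $\beta$ the behavior policy, and $w_2$ the second moment of the importance weights. The least worst-case bias of a valid estimator is exactly
$$\frac12\sup_x\max_{B}\big\{\beta(B|x)^n-\pi(B|x)\big\},$$
where $B$ ranges over sets of actions (Section 4). This quantity is often zero. The condition for it to vanish is familiar from auction theory, where it guarantees that one observation can be selected with the right probabilities. A single observation is a poor estimate, however, so the substance of the question lies in the variance.

Our estimator assigns weights $q_i\ge0$ with $\sum_iq_i=1$ (Section 5). It attains the least bias and satisfies
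$$\mathbb E\sum_{i=1}^nq_i^2\le\frac{w_2}{n}\min\Big\{2-\frac1n,\ 1+\frac{66\,w_2}{n}\Big\}.$$
The left side bounds the variance at every threshold, whatever the rewards. The constant $2-1/n$ is optimal for every $n$. The second term shows that the effective sample size is at least $n/w_2-66$, for all policies. Finally, the estimator obeys a Bernstein-type sup-norm bound, so it can replace clipped IS in OPRA (Section 6).

## 2 Related Work

Off-policy CDF estimation was developed in [1] and by Chandak et al. [2]. A follow-up [3] treats Markov decision processes and proves a sup-norm minimax lower bound of order $\sqrt{w_2/n}$ for large $n$. Recent work extends the approach to policy learning [4]. Doubly robust CDF estimates are usually made valid by post-processing that is harmless asymptotically [5, 6]. Range constraints are also studied for multinomial estimation [7] and for doubly robust means [8].

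In Monte Carlo, weighted importance sampling (WIS) is the standard valid estimator. Its bias and mean squared error are $O(w_2/n)$ [9], and its bias is generically of exact order $1/n$ [10]. For bounded weights, iterated resampling makes the bias decay geometrically, with a deviation bound of order $w_{\max}/\sqrt n$ [11]. Coupling methods remove the bias, but they use a random number of draws and signed corrections [10]. Averaging out auxiliary randomness, as we do, is the Rao–Blackwellization of [12]. The Efron–Stein method is applied to WIS in [13].

The closest structural results concern selecting one of $n$ independent candidates with prescribed probabilities. Border [14], following Maskin and Riley [15] and Matthews [16], characterized when this is possible. Hart and Reny [17] expressed the condition as a comparison with the rule that selects the highest of $n$ uniform ranks. Our priorities are a particular martingale coupling for that comparison. The quantity $\max_B\{\beta(B)^n-\pi(B)\}$ also appears as the optimal rejection probability in multi-draft speculative decoding [18]; see also [19]. Our two-sided clipping is the flattest approximation of [20].

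We therefore do not claim the feasibility condition as new. To our knowledge, the new results are the sharp second-moment inequality for a rule that meets this condition, the additive bound on effective sample size, and the resulting guarantees for CDF estimation.

## 3 Problem Setting

Contexts lie in a measurable space $\mathcal X$, actions in a finite set $\mathcal A$, and rewards in $[0,D]$. The policies $\pi$ and $\beta$ are known, and $\pi(\cdot|x)\ll\beta(\cdot|x)$. In each context we discard the actions of zero behavior probability.

An *environment* consists of a context distribution and conditional reward CDFs $G(t;x,a)$. Both are unknown and unrestricted. We observe $n\ge2$ i.i.d. triples $(x_i,a_i,r_i)$ with $a_i\sim\beta(\cdot|x_i)$. All expectations refer to this logging process.

Write $w(x,a)=\pi(a|x)/\beta(a|x)$, with infimum $w_{\min}$ and supremum $w_{\max}$. Let
$$w_2(x)=\sum_a\beta(a|x)w(x,a)^2,\qquad w_2=\mathbb E[w_2(X)].$$
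The target is $F(t)=\mathbb E[w(X,A)G(t;X,A)]$. Throughout, we use
$$\gamma=2-\frac1n,\qquad \varphi(u)=nu^{n-1}.$$

## 4 Valid CDF Estimators

**Definition 4.1 (Validity).** A possibly randomized estimator $\widehat F$ is *valid* if it always outputs the CDF of a distribution on $[0,D]$. It is *unbiased* if $\mathbb E\widehat F=F$ in every environment.

With probability $\beta(B|x)^n$, a sample drawn in context $x$ contains only actions from $B$. If the target policy uses $B$ less often than that, such samples count for too much. A valid estimator cannot compensate with negative mass on other samples.

**Definition 4.2 (Deficit).** The deficit at sample size $n$ is
$$d_n(x)=\max_{B\subseteq\mathcal A}\big\{\beta(B|x)^n-\pi(B|x)\big\},\qquad d_n=\sup_xd_n(x).$$

The empty set shows that $d_n(x)\ge0$. All proofs are given in the appendices.

**Theorem 4.1 (Least bias).** *For all policies and all $n\ge2$,*
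$$\inf_{\widehat F\text{ valid}}\ \sup_{\text{environments}}\ \|\mathbb E\widehat F-F\|_\infty=\frac{d_n}{2},$$
*and the infimum is attained. In particular, a valid unbiased estimator exists if and only if $d_n=0$.*

**Lemma 4.1 (Size of the deficit).** *We have $d_n(x)\le w_2(x)/n$ and $d_n\le(1-1/w_{\max})^n$. If $w_{\min}>0$ and $n\ge1+w_{\max}\log(e/w_{\min})$, then $d_n=0$.*

**Remark 4.1 (Repairing before averaging).** One option raised in [1] is to repair each sample's estimate and average afterwards. The lower bound in Theorem 4.1 also holds for $n=1$, and uses only $\widehat F(0)\in[0,1]$. Any fixed per-sample repair therefore has a worst-case bias of at least $\frac12\sup_x\mathrm{TV}(\pi(\cdot|x),\beta(\cdot|x))$, however many samples are averaged. More generally, averages of valid estimates from batches of size $m$ can be consistent in all environments exactly when $d_m=0$.

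## 5 Off-Policy CDF Estimation

We now construct the estimator. Each observation receives a random priority whose law depends on its context and action. Its weight is its chance of holding the highest priority.

### 5.1 Clipping by the Deficit

Fix a context $x$. If $d_n(x)=0$, put $\widetilde w=w$. Otherwise choose $c_-\le1\le c_+$ so that
$$\sum_a\beta(a|x)\big(c_--w(x,a)\big)_+=d_n(x)=\sum_a\beta(a|x)\big(w(x,a)-c_+\big)_+,$$
and let $\widetilde w(x,a)$ be $w(x,a)$ clipped to $[c_-,c_+]$.

Let $v_1>\dots>v_K$ be the distinct values of $\widetilde w(x,\cdot)$. Call the actions with value $v_k$ *class $k$*, and let $\beta_k$ be their behavior probability. Set
$$b_k=\sum_{j>k}\beta_j,\qquad p_k=\sum_{j>k}\beta_jv_j,\qquad\omega=\sum_k\beta_kv_k^2.$$

**Lemma 5.1.** *The clipping levels exist and are unique. Moreover, $p_0=1$, $\omega\le w_2(x)$, $v_1\le w_{\max}$, and $p_k\ge b_k^n$ for $0\le k\le K$.*

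### 5.2 The Priority-Weighted (PW) Estimator

Define the lines $\ell_k(u)=p_k+v_k(u-b_k)$ and the breakpoints
$$u_k=\max\{u\in[0,1]:\ell_k(u)\ge u^n\}\quad(1\le k\le K),\qquad u_{K+1}=0.\tag{1}$$
Working from $k=K$ down to $k=1$, define the priority law $P_k$ of class $k$ by
$$(u_k-b_k)P_k=\mathrm{Leb}|_{(u_{k+1},u_k]}+(u_{k+1}-b_k)P_{k+1}.\tag{2}$$
The last term vanishes for $k=K$. In words, each class either draws uniformly from its own interval or copies the class below it.

**Lemma 5.2.** *The $P_k$ are probability measures with densities. They satisfy*
$$\sum_k\beta_kP_k=\mathrm{Unif}[0,1],\qquad\int\varphi\,dP_k=v_k.$$

The first identity makes the priorities uniform in every context, so the context distribution need not be known. The second gives class $k$ a winning probability of $v_k/n$ against $n-1$ uniform rivals.

Let $H_i$ be the CDF of the priority law attached to $(x_i,a_i)$. We define
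$$q_i=\int_0^1\prod_{j\ne i}H_j(u)\,dH_i(u),\qquad\widehat F_{\rm PW}(t)=\sum_{i=1}^nq_i\,g_i(t).\tag{3}$$
Here
$$g_i(t)=\theta_i\mathbb 1_{\{r_i\le t\}}+(1-\theta_i)F_0(t),\qquad\theta_i=\min\Big\{1,\frac{w(x_i,a_i)}{\widetilde w(x_i,a_i)}\Big\},$$
and $F_0$ is the CDF of a fair coin on $\{0,D\}$. When $d_n=0$, every $\theta_i$ equals one, and $\widehat F_{\rm PW}$ is just a reweighted empirical CDF.

**Theorem 5.1 (Bias).** *The PW estimator is valid. In every environment,*
$$\|\mathbb E\widehat F_{\rm PW}-F\|_\infty\le\tfrac12\mathbb E[d_n(X)]\le\min\Big\{\frac{d_n}2,\frac{w_2}{2n}\Big\}.$$

### 5.3 Variance

The identities of Lemma 5.2 control only the bias. The variance bound rests on the following property of the particular laws (2).

**Lemma 5.3 (Two-copy inequality).** *In every context,*
$$\sum_k\beta_k\iint\varphi(\min\{u,u'\})\,dP_k(u)\,dP_k(u')\le\frac{\gamma\,\omega}{n}.$$

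**Theorem 5.2 (Variance).** *For all policies, environments, $n\ge2$ and $t$,*
$$\mathbb V[\widehat F_{\rm PW}(t)]\le\mathbb E\sum_iq_i^2\le\frac{w_2}{n}\min\Big\{2-\frac1n,\ 1+\frac{66\,w_2}{n}\Big\}.$$
*If $d_n=0$ and the reward is independent of the context and action, then*
$$\mathbb V[\widehat F_{\rm PW}(t)]=F(t)(1-F(t))\,\mathbb E\sum_iq_i^2.$$

Define the effective sample size of a weighting as $1/\mathbb E\sum_iq_i^2$. For the IS weights it equals $n/w_2$. Theorem 5.2 shows that PW retains more than half of this, and loses at most $66$ in absolute terms.

Both leading constants are optimal, even among randomized estimators that are nonlinear in the rewards.

**Theorem 5.3 (Sharpness).** *Fix $n\ge2$.*

*(a) For every $\epsilon>0$ there are policies with $d_n=0$, and an environment whose reward is independent of the context and action, in which every valid unbiased estimator has $F(0)=1/2$ as its target at $t=0$ and satisfies*
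$$\mathbb V[\widehat F(0)]\ge(1-\epsilon)\Big(2-\frac1n\Big)F(0)(1-F(0))\frac{w_2}{n}.$$

*(b) There are policies with $d_n=0$, and an environment with $w_2/n\le n^{-1/2}$, in which every valid unbiased estimator satisfies*
$$\mathbb V[\widehat F(0)]\ge(1-5n^{-1/2})\frac{w_2}{n}.$$

**Remark 5.1 (The price of validity).** When rewards are independent of contexts and actions, DR with the exact model has variance $F(1-F)w_2/n$. Relative to it, the worst-case price of validity is exactly $2-1/n$. In arbitrary environments, DR with the constant model $1/2$ has variance at most $w_2/(4n)$. The best guarantee for valid unbiased estimators is four times as large, in the limit $w_2/n\to0$.

### 5.4 Uniform Error Bounds

**Theorem 5.4 (Concentration).** *For all policies, environments and $n\ge2$,*
$$\mathbb E\|\widehat F_{\rm PW}-F\|_\infty\le11\sqrt{w_2/n}.$$
*For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
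$$\|\widehat F_{\rm PW}-F\|_\infty\le\varepsilon_{\rm PW}:=10\sqrt{\frac{w_2\log(6/\delta)}{n}}+\frac{3w_{\max}\log(6/\delta)}{n}.$$

Up to constants, this is the Bernstein-type bound of [1] for clipped IS, and it matches the minimax rate of [3]. The least possible bias is thus compatible with the usual sup-norm accuracy at every sample size.

## 6 Off-Policy Risk Assessment

Following [1], a risk functional $\rho$ is *$L$-Lipschitz* if $|\rho(F)-\rho(F')|\le L\|F-F'\|_\infty$ for all CDFs on $[0,D]$.

**Corollary 6.1.** *With probability at least $1-\delta$, every $L$-Lipschitz functional satisfies $|\rho(\widehat F_{\rm PW})-\rho(F)|\le L\varepsilon_{\rm PW}$, simultaneously over all $\rho$ and $L$. If $d_n=0$, the plug-in estimate of every bounded expected utility is unbiased. In that case, $\mathbb E\rho(\widehat F_{\rm PW})\le\rho(F)$ for the variance and for every distorted risk with concave distortion, including upper-tail CVaR.*

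The last two statements hold for the on-policy empirical CDF, and PW recovers them off-policy.

> **Algorithm 1: OPRA with priority weights**
>
> **Input:** data, policies $\pi$ and $\beta$, level $\delta$, and functionals $\rho_p$ with Lipschitz constants $L_p$.
> 1. In each observed context, compute $d_n(x_i)$ and $\widetilde w(x_i,\cdot)$.
> 2. Compute the priority CDFs $H_i$ from (1) and (2).
> 3. Form $\widehat F_{\rm PW}$ by (3).
>
> **Output:** the intervals $\rho_p(\widehat F_{\rm PW})\pm L_p\varepsilon_{\rm PW}$, with $w_2$ replaced by a known upper bound such as $\sup_xw_2(x)$.

Each $H_i$ is piecewise linear, so (3) is a one-dimensional integral of a piecewise polynomial. No priorities are actually sampled.

## 7 Examples

**Two observations.** Take one context, $n=2$, $\beta=(\frac12,\frac12)$ and $\pi=(p,1-p)$. The deficit vanishes exactly when $\frac14\le p\le\frac34$. In this range, if both actions appear, PW gives the first action weight $2p-\frac12$. WIS gives it weight $p$. The larger correction in PW offsets the samples in which only one action appears.

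**A deterministic target.** Take one context, and let $\pi$ always choose an action of behavior probability $b\in(0,1)$. Then $d_n=(1-b)^n$. PW returns the empirical CDF of that action's rewards, or $F_0$ if the action never appears. Its worst-case bias $(1-b)^n/2$ cannot be improved.

## 8 Discussion

We have determined the least bias of a valid off-policy CDF estimator and the worst-case variance cost of attaining it. One explicit estimator meets both bounds and keeps the usual uniform accuracy. Its guarantees are worst-case statements. It uses no reward model, so DR with a good model may have smaller variance in a given environment. Several questions remain.

**Variance in Arbitrary Environments.** When $d_n=0$, the best universal constant $C$ in $\mathbb V[\widehat F(t)]\le Cw_2/n$ lies in $[1,2]$. It tends to one as $w_2/n\to0$. We do not know whether $C=1$ is always attainable. We have not optimized the additive constant $66$.

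**Known Context Distributions.** The bias in Theorem 4.1 is a worst case over context distributions. If that distribution is known, deficits can be shared between contexts, and smaller bias may be possible.

**Adaptive Logging.** Our proofs use independence between observations. The least bias and variance are open when the behavior policy depends on earlier data.

## References

[1] A. Huang, L. Leqi, Z. Lipton, K. Azizzadenesheli. Off-policy risk assessment in contextual bandits. arXiv:2104.08977, 2021.

[2] Y. Chandak et al. Universal off-policy evaluation. NeurIPS, 2021.

[3] A. Huang, L. Leqi, Z. Lipton, K. Azizzadenesheli. Off-policy risk assessment in Markov decision processes. arXiv:2209.10444, 2022.

[4] Y. Wan, Y. Li, X. Wu. Pessimistic offline policy learning under general risk functionals: a distributional approach. arXiv:2605.15620, 2026.

[5] T. Westling, M. van der Laan, M. Carone. Correcting an estimator of a multivariate monotone function with isotonic regression. *Electron. J. Statist.*, 2020.

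[6] H. Wu, C. Li, B. Shepherd. Doubly robust estimators of quantile treatment effects with semiparametric cumulative probability models. arXiv:2607.27633, 2026.

[7] W. Hoeffding. Range preserving unbiased estimators in the multinomial case. *JASA*, 1984.

[8] Z. Tan. Bounded, efficient and doubly robust estimation with inverse weighting. *Biometrika*, 2010.

[9] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, A. Stuart. Importance sampling: intrinsic dimension and computational cost. *Statist. Sci.*, 2017.

[10] G. Deligiannidis, P. Jacob, E. Khribch, G. Wang. On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514.

[11] G. Cardoso, S. Samsonov, A. Thin, E. Moulines, J. Olsson. BR-SNIS: bias reduced self-normalized importance sampling. arXiv:2207.06364, 2022.

[12] G. Casella, C. Robert. Rao-Blackwellisation of sampling schemes. *Biometrika*, 1996.

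[13] I. Kuzborskij, C. Vernade, A. György, C. Szepesvári. Confident off-policy evaluation and selection through self-normalized importance weighting. AISTATS, 2021.

[14] K. Border. Implementation of reduced form auctions: a geometric approach. *Econometrica*, 1991.

[15] E. Maskin, J. Riley. Optimal auctions with risk averse buyers. *Econometrica*, 1984.

[16] S. Matthews. On the implementability of reduced form auctions. *Econometrica*, 1984.

[17] S. Hart, P. Reny. Implementation of reduced form mechanisms: a simple approach and a new characterization. *Econ. Theory Bull.*, 2015.

[18] Z. Hu et al. Towards optimal multi-draft speculative decoding. ICLR, 2025.

[19] A. Khisti et al. Multi-draft speculative sampling: canonical decomposition and theoretical limits. ICLR, 2025.

[20] M. Horodecki, J. Oppenheim, C. Sparaciari. Extremal distributions under approximate majorization. *J. Phys. A*, 2018.

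[21] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

---

## Appendix A. Proofs for Valid CDF Estimators (Section 4)

**Proof of Theorem 4.1.** Theorem 5.1 gives the upper bound. For the lower bound, fix $x$ and $B$, and consider two environments whose context is always $x$. In both, actions in $B$ give reward $D$. The other actions give reward $0$ in the first environment and $D$ in the second.

The two values of $F(0)$ differ by $1-\pi(B|x)$. Under a common draw of actions, the datasets agree with probability $\beta(B|x)^n$. Since $\widehat F(0)\in[0,1]$, its two expectations differ by at most $1-\beta(B|x)^n$. Hence one of the two absolute biases is at least $\frac12\{\beta(B|x)^n-\pi(B|x)\}$. ∎

**Proof of Lemma 4.1.** Fix $x$ and $B$, and write $b=\beta(B|x)$.

Put $p=1-\pi(B|x)$ and $s=w_2(x)/n$. Cauchy–Schwarz gives $n(1-b)\ge p^2/s$, so
$$b^n\le\frac1{1+n(1-b)}\le\frac{s}{s+p^2}\le1-p+s.$$
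The last step is equivalent to $s^2-p(1-p)s+p^2(1-p)\ge0$, a quadratic in $s$ with nonpositive discriminant. Thus $b^n-\pi(B|x)\le s$.

Next, $\pi(B|x)\ge(1-w_{\max}(1-b))_+$. By convexity on each linear piece, the excess of $b^n$ over this bound is largest at the kink $b=1-1/w_{\max}$. This gives the second claim.

For the third claim we may assume $w_{\min}<1<w_{\max}$. We have $\pi(B|x)\ge\max\{w_{\min}b,\ 1-w_{\max}(1-b)\}$. The kink $b_*$ of this bound satisfies $1-b_*\ge(1-w_{\min})/w_{\max}$. By convexity of $b^n$, it suffices to show that $b_*^{n-1}\le w_{\min}$. Indeed,
$$b_*^{n-1}\le\exp\{-(1-w_{\min})\log(e/w_{\min})\}\le w_{\min},$$
where the last step uses $y\log(1/y)\le1-y$. ∎

## Appendix B. Proofs for CDF Estimation (Section 5)

### B.1 Proof: Construction and Bias

**Proof of Lemma 5.1.** Everything is immediate if $d_n(x)=0$, so suppose it is positive. Since $\beta(B|x)^n\le\beta(B|x)$,
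$$d_n(x)\le\sum_a\beta(a|x)(1-w)_+=\sum_a\beta(a|x)(w-1)_+.$$
The two sums defining $c_\pm$ are continuous, and strictly monotone where positive. This gives existence and uniqueness.

Clipping adds and removes the same mass, so $p_0=1$. It moves each weight toward one, which gives the bounds on $\omega$ and $v_1$.

For $0<k<K$, let $B$ be the union of the classes $j>k$. This set contains every raised weight and no lowered weight. Hence $p_k=\pi(B|x)+d_n(x)\ge b_k^n$. The cases $k=0$ and $k=K$ are equalities. ∎

**Proof of Lemma 5.2.** The line $\ell_k$ passes through $(b_k,p_k)$ and $(b_{k-1},p_{k-1})$. Lemma 5.1 therefore gives $u_k\ge b_{k-1}>b_k$, and in particular $u_1=1$. Since $\ell_k(1)\le1$, continuity gives $\ell_k(u_k)=u_k^n$.

For $k<K$, we have $\ell_k\ge\ell_{k+1}$ on $[b_k,1]$, strictly to the right of $b_k$. Hence $u_{k+1}<u_k$. The coefficients in (2) are thus nonnegative, and each $P_k$ is a probability measure with a density.

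Summing (2) over $k$, and using $u_1=b_0$ and $u_{K+1}=b_K$, gives
$$\mathrm{Leb}|_{(0,1]}=\sum_k\big[(u_k-b_k)-(u_k-b_{k-1})\big]P_k=\sum_k\beta_kP_k.$$
For $k<K$ we have $u_{k+1}^n=p_k+v_{k+1}(u_{k+1}-b_k)$. By downward induction,
$$(u_k-b_k)\int\varphi\,dP_k=u_k^n-u_{k+1}^n+(u_{k+1}-b_k)v_{k+1}=u_k^n-p_k=(u_k-b_k)v_k.$$
The base case $k=K$ is the same computation with the $u_{k+1}$ terms absent. ∎

**Proof of Theorem 5.1.** Given the data, draw independent priorities $U_i\sim H_i$. Ties have probability zero, and $q_i$ is the conditional probability that $U_i$ is the largest. So $\sum_iq_i=1$ and the estimator is valid.

The $H_j$ are independent, and $\mathbb EH_j(u)=u$ by Lemma 5.2. Writing $\widetilde w_i=\widetilde w(x_i,a_i)$, we obtain
$$\mathbb E[q_i\mid x_i,a_i,r_i]=\int u^{n-1}dH_i(u)=\frac{\widetilde w_i}{n}.\tag{4}$$
For $0\le t<D$, it follows that
$$\mathbb E\widehat F_{\rm PW}(t)-F(t)=\mathbb E\big[\tfrac12(\widetilde w-w)_+-(w-\widetilde w)_+G(t;X,A)\big].$$
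Both positive parts have mean $\mathbb Ed_n(X)$, and $G\in[0,1]$. The bias is therefore at most $\frac12\mathbb Ed_n(X)$ in absolute value. It vanishes for all other $t$. Lemma 4.1 completes the proof. ∎

### B.2 Proof: The Two-Copy Inequality

Fix a context, and let $J_j$ be the CDF of $P_j$. Call $(u_{k+1},u_k]$ *phase $k$*. For $u$ in this phase, define
$$\kappa(u)=u-b_k,\qquad\kappa(u)P^u=\mathrm{Leb}|_{(u_{k+1},u]}+(u_{k+1}-b_k)P_{k+1},$$
$$\lambda(u)=\int\varphi\,dP^u,\qquad V(u)=\kappa(u)\lambda(u)^2+\sum_{j>k}\beta_jv_j^2.$$
Then $P^u$ is a probability measure on $[0,u]$, and $P^{u_k}=P_k$. We record three facts.

* **(F1)** For $j\le k$, the restriction of $P_j$ to $[0,u]$ is $J_j(u)P^u$, and $J_j$ is a constant multiple of $\kappa$ on the phase. For $j>k$, $J_j(u)=1$. Thus $\sum_{j\le k}\beta_jJ_j(u)=\kappa(u)$. This follows from (2) and Lemma 5.2.

* **(F2)** We have $\kappa\lambda=u^n-p_k$, so $\lambda'=(\varphi-\lambda)/\kappa$. Also $0<\lambda\le\varphi$, because $P^u$ has a density on $[0,u]$. Finally, $\lambda\ge v_j$ for $j>k$, because $u^n\ge\ell_{k+1}(u)$ by (1).

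* **(F3)** The function $V$ is continuous on $(0,1]$, with $V(0+)=0$ and $V(1)=\omega$. Within each phase, $V'=2\lambda\varphi-\lambda^2$.

To check continuity in (F3), let $u\downarrow u_{k+1}$. Either $\kappa\to0$ with $\lambda$ bounded, or $P^u\to P_{k+1}$ in total variation and $\lambda\to v_{k+1}$. In both cases the limit of $V$ is $V(u_{k+1})$.

**Proof of Lemma 5.3.** Let
$$A(u)=\iint\varphi(\min\{y,y'\})\,dP^u(y)\,dP^u(y').$$
Within a phase, the measure $\kappa P^u$ grows by Lebesgue measure at its upper end. Hence $(\kappa^2A)'=2\kappa\lambda$, or equivalently $(\kappa A)'=2\lambda-A$. Integrating over the phases and telescoping as in Lemma 5.2 gives
$$\sum_k\beta_kA(u_k)=\int_0^1(2\lambda-A)\,du.\tag{5}$$
The left side is the quantity to be bounded, so it suffices to bound $A$ from below.

*Step 1: a comparison function.* Put $\Delta=\varphi-\lambda$ and
$$W(u)=\int_0^u\Delta^2=\frac{\varphi u^n}{\gamma}-V(u),$$
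where the equality follows from (F3). Define
$$\underline A=\varphi-2\Delta+\frac{\gamma\Delta^2}{\varphi}-(\gamma-1)\frac{\gamma W}{u^n}.$$
Since $(1/\varphi)'=-(\gamma-1)/u^n$, we have
$$2\lambda-\underline A=\Big(u^n-\frac{\gamma W}{\varphi}\Big)'=\Big(\frac{\gamma V}{\varphi}\Big)'.$$
The function $\gamma V/\varphi$ is continuous, is at most $u^n$, and equals $\gamma\omega/n$ at $u=1$. By (5), the lemma follows once we show that $A\ge\underline A$.

*Step 2: a differential inequality.* Introduce
$$\alpha=\frac\lambda\varphi\in[0,1],\qquad\tau=\frac{n\kappa}{u},\qquad\sigma=\frac{\gamma W}{\varphi u^n}=1-\frac{\gamma V}{\varphi u^n}.$$
Because $W\ge0$ and $V\ge\kappa\lambda^2$,
$$0\le\sigma\le1-\gamma\tau\alpha^2.\tag{6}$$
By (F2), $\Delta'=\varphi'-\Delta/\kappa$. Direct computation gives
$$\underline A'=-\varphi'\big[1-2\gamma\alpha(1-\alpha)-\sigma\big]+\frac{2\Delta}{\kappa}\Big(1-\frac{\gamma\Delta}{\varphi}\Big),$$
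$$2\lambda-2\underline A=2\Delta\Big(1-\frac{\gamma\Delta}{\varphi}\Big)+2(\gamma-1)\sigma\varphi.$$
Using $\kappa\varphi'=(\gamma-1)\tau\varphi$, we conclude that
$$\frac{\big(\kappa^2(A-\underline A)\big)'}{\kappa}=2\lambda-2\underline A-\kappa\underline A'=(\gamma-1)\varphi\,\big\{(2-\tau)\sigma+\tau-2\gamma\tau\alpha(1-\alpha)\big\}.$$
If $\tau\le2$, the expression in braces is at least $\tau(1-\gamma/2)\ge0$. If $\tau>2$, the upper bound in (6) shows that it is at least
$$(2-\tau)(1-\gamma\tau\alpha^2)+\tau-2\gamma\tau\alpha(1-\alpha)=2-\gamma+\gamma(1-\tau\alpha)^2\ge0.$$
So $\kappa^2(A-\underline A)$ is nondecreasing within each phase.

*Step 3: crossing the breakpoints.* We induct from phase $K$ to phase $1$. Suppose $\kappa\to0$ at the left end of a phase, as it does in phase $K$. Then $\kappa^2(A-\underline A)\to0$ there, since $A$ and $\underline A$ are bounded. Otherwise $P^u\to P_{k+1}$, so $A$ and $\underline A$ are continuous at the breakpoint, and the preceding phase gives $A\ge\underline A$ there. In both cases, Step 2 gives $A\ge\underline A$ throughout the phase. ∎

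### B.3 Proof: Variance of the PW Estimate

Let $U$ and $U'$ be two priorities for a single random observation, independent given that observation. Each is marginally uniform. Define
$$M=\min\{U,U'\},\qquad S(u)=\mathbb P(M>u)=\mathbb E(1-H_1(u))^2.$$
Averaging Lemma 5.3 over contexts gives
$$\mathbb E\varphi(M)\le\gamma w_2/n.\tag{7}$$

**Proof of Theorem 5.2.** *The variance.* Let $I$ be the index of the largest priority, and $I_{-i}$ the index of the largest among those other than $i$. Then $\widehat F_{\rm PW}(t)=\mathbb E[g_I(t)\mid\text{data}]$. The variable $T_i=\mathbb E[g_{I_{-i}}(t)\mid\text{data}]$ does not depend on observation $i$.

The two indices differ only when $I=i$, so $|\widehat F_{\rm PW}(t)-T_i|\le q_i$. The Efron–Stein inequality [21, Section 3.1] states that $\mathbb V[T]\le\sum_i\mathbb E(T-T_i)^2$ for a function $T$ of independent coordinates, whenever each $T_i$ omits coordinate $i$. This proves the first inequality. The equality for independent rewards follows by conditioning on the contexts and actions.

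*The factor $\gamma$.* Let $C(u,u')=\mathbb E[H_1(u)H_1(u')]$ be the joint CDF of $(U,U')$. Squaring (3) and using independence,
$$\mathbb E\sum_iq_i^2=n\,\mathbb E\big[C(U,U')^{n-1}\big].$$
Since the marginals are uniform, $C(u,u')\le\min\{u,u'\}$. Now (7) bounds the right side by $\gamma w_2/n$.

*The second bound.* For $n=2$ it follows from the first, because $w_2\ge1$. So let $n\ge3$. By (4),
$$n\,\mathbb E(UU')^{n-1}=\mathbb E\widetilde w_1^2/n\le w_2/n.$$
Also,
$$C(u,u')-uu'=\mathrm{Cov}\big(1-H_1(u),\,1-H_1(u')\big)\le S(\min\{u,u'\}).$$
The mean value theorem, together with $C\le\min\{u,u'\}$, therefore gives
$$\mathbb E\sum_iq_i^2-\frac{w_2}n\le n(n-1)\,\mathbb E[M^{n-2}S(M)]=\frac{n(n-1)}2\int_0^1S(u)^2\,d(u^{n-2}).$$
The equality uses $\mathbb E[S(M)\mathbb 1_{\{M>u\}}]=S(u)^2/2$, which holds because $S$ is continuous.

Averaging Lemma B.1 below over contexts gives $S(u)\le w_2\big(\frac1n+\frac54(1-u)\big)^2$. The beta integral gives, for every integer $j\ge0$,
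$$(n-1)\int_0^1(1-u)^j\,d(u^{n-2})\le j!\,n^{1-j}.$$
The excess is thus at most
$$\frac{w_2^2}{2n^2}\sum_{j=0}^4\binom4j\,j!\,\Big(\frac54\Big)^j\le\frac{66\,w_2^2}{n^2}.\qquad∎$$

### B.4 Proof: Sharpness

In both parts there is a single context, and we write $T=\widehat F(0)\in[0,1]$.

**Proof of Theorem 5.3(a).** Let $\beta$ be uniform on $\{1,\dots,N\}$, and let $\pi(\{1,\dots,k\})=(k/N)^n$. The probabilities $\pi(k)$ increase with $k$, so $d_n=0$. Each weight is an average of $\varphi$ over an interval of length $1/N$. By Jensen's inequality, $w_2\le\int_0^1\varphi^2=n/\gamma$.

For $f\in\{0,1\}^N$, consider the environment in which action $a$ gives reward $0$ if $f(a)=1$, and reward $D$ otherwise. Fix $f$ and $a$. Let $f^0$ and $f^1$ agree with $f$ below $a$, and equal $0$ and $1$ respectively on $\{a,\dots,N\}$. Unbiasedness gives
$$\mathbb E_{f^1}T-\mathbb E_{f^0}T=\pi(\{a,\dots,N\})=\mathbb P(\max_ia_i\ge a).$$
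The two datasets agree when $\max_ia_i<a$. So on every action sequence with $\max_ia_i\ge a$, we must have $T=1$ under $f^1$ and $T=0$ under $f^0$, almost surely.

When $\max_ia_i=a$, the data under $f$ equal the data under $f^{f(a)}$. Hence $T=f(\max_ia_i)$. In particular, $T\in\{0,1\}$ on every dataset with distinct actions and rewards in $\{0,D\}$, since each such dataset arises from some $f$.

Now let the rewards be fair coins on $\{0,D\}$, independent of the actions. Then $F(0)=\frac12$, and
$$\mathbb V[T]\ge\frac14\,\mathbb P(\text{actions are distinct})\ge\frac14\Big(1-\frac{n^2}N\Big)\frac{\gamma w_2}{n}.$$
Take $N\ge n^2/\epsilon$. ∎

**Proof of Theorem 5.3(b).** Put $\mu=n^{-1/2}$. Take two actions, with $\beta(1)=\mu/n$ and $\pi(1)=\mu/2$. We have $\pi(1)\ge\beta(1)$ and $\beta(2)^n\le e^{-\mu}\le\pi(2)$, so $d_n=0$. Also $w_2/n\le\mu/4+\mu^2\le\mu$.

If all rewards equal $D$, unbiasedness forces $T=0$ almost surely. Now let action 1 give reward $0$ and action 2 give reward $D$. Then $T=0$ unless action 1 appears, and that event has probability at most $\mu$. By Cauchy–Schwarz, $\mathbb ET^2\ge(\mu/2)^2/\mu$. Therefore
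$$\mathbb V[T]\ge\frac{\mu(1-\mu)}4\ge\frac{1-\mu}{1+4\mu}\cdot\frac{w_2}n\ge(1-5\mu)\frac{w_2}n.\qquad∎$$

### B.5 Proof: Error Bound of the PW Estimate

**Proof of Theorem 5.4.** Let $\widetilde F=\frac1n\sum_i\widetilde w_ig_i$. By (4), $\widetilde F$ and $\widehat F_{\rm PW}$ have the same mean, which we call $\overline F$. Put
$$Q=\sum_i(q_i-\widetilde w_i/n)_+.$$
The corresponding sum of negative parts equals $Q+\widetilde F(D)-1$. Since $0\le g_i\le1$ and $\overline F(D)=1$,
$$\|\widehat F_{\rm PW}-\overline F\|_\infty\le2\|\widetilde F-\overline F\|_\infty+Q.\tag{8}$$
Write $\Lambda=\log(6/\delta)$.

*Step 1: the IS term.* We follow the argument of [1]. Replace each $g_i$ by the indicator CDF of a draw from $g_i$. By Jensen's inequality, this can only increase the expectation of a nondecreasing convex function of the error.

Now symmetrize with independent signs $\xi_i$, and sort the draws. In such expectations, $\frac n2\|\widetilde F-\overline F\|_\infty$ is then dominated by the largest absolute partial sum of the $\xi_i\widetilde w_i$. Conditionally on the draws, Doob's $L^2$ inequality yields
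$$\mathbb E\|\widetilde F-\overline F\|_\infty\le4\sqrt{w_2/n}.\tag{9}$$
Lévy's maximal inequality and Bernstein's moment bound yield, for $0<\eta<3/w_{\max}$,
$$\mathbb E\,e^{\eta\frac n2\|\widetilde F-\overline F\|_\infty}\le4\,\mathbb E\,e^{\eta\sum_i\xi_i\widetilde w_i}\le4\exp\frac{\eta^2nw_2}{2(1-\eta w_{\max}/3)}.$$
By Chernoff's method [21, Section 2.4], with probability at least $1-4e^{-\Lambda}$,
$$\|\widetilde F-\overline F\|_\infty\le2\sqrt{\frac{2w_2\Lambda}n}+\frac{2w_{\max}\Lambda}{3n}.\tag{10}$$

*Step 2: splitting $Q$.* Let $\Pi=\prod_jH_j$ and $\Pi_{-i}=\prod_{j\ne i}H_j$. Then $\Pi$ is a continuous CDF, and $d\Pi=\sum_i\Pi_{-i}\,dH_i$. The set $\{\Pi=0\}$ is $d\Pi$-null. Off this set, put $\zeta(u)=\min\{1,u^n/\Pi(u)\}$.

We have $u^{n-1}/\Pi_{-i}\ge\zeta H_i$, and hence
$$Q\le\sum_i\int(\Pi_{-i}-u^{n-1})_+\,dH_i\le\underbrace{\int(1-\zeta)\,d\Pi}_{Q_1}+\underbrace{\sum_i\int\zeta\,(1-H_i)\,\Pi_{-i}\,dH_i}_{Q_2}.$$

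*Step 3: bounding $Q_1$.* Write $1-\zeta(u)=\Pi(u)^{-1}\int_0^1\mathbb 1_{\{u^n<z<\Pi(u)\}}dz$. Apply Fubini's theorem and substitute $z=y^n$ to get
$$Q_1=\int_0^1\Big(\log\frac{\Pi(y)}{y^n}\Big)_+ny^{n-1}\,dy.$$
Let $Y(y)=\sum_j(H_j(y)-y)$, and let $\nu$ be the probability measure $d(y^{n-1})$. Since $\log(H_j/y)\le(H_j-y)/y$,
$$Q_1\le\frac n{n-1}Z\le2Z,\qquad Z:=\int Y(y)_+\,d\nu(y).$$
Put $s(y)=\sqrt{nS(y)}$ and $\bar s=\int s\,d\nu$. By Cauchy–Schwarz and (7),
$$\bar s^2\le n\int S\,d\nu=\mathbb E\varphi(M)\le2w_2/n.$$
The variable $Y(y)$ is centered, with variance at most $s(y)^2$. So $\mathbb EY(y)_+\le s(y)/2$, which gives $\mathbb EQ_1\le\sqrt{2w_2/n}$.

For the tail, use $e^{-h}\le1-h+h^2/2$ for $h\ge0$, with $h=\eta(1-H_j(y))$. This gives $\mathbb Ee^{\eta Y(y)}\le e^{\eta^2s(y)^2/2}$ for $\eta\ge0$. Jensen's inequality for the probability measure $s\,d\nu/\bar s$ then gives
$$\mathbb Ee^{\eta Z/\bar s}\le1+e^{\eta^2/2}\le2e^{\eta^2/2}.$$
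Thus, with probability at least $1-2e^{-\Lambda}$,
$$Q_1\le2\bar s\sqrt{2\Lambda}\le4\sqrt{w_2\Lambda/n}.\tag{11}$$

*Step 4: bounding $Q_2$.* Using $\zeta\le1$ and independence,
$$\mathbb EQ_2\le\mathbb E[\varphi(U)\mathbb 1_{\{U'>U\}}]=\tfrac12\mathbb E\varphi(M)\le w_2/n.$$
There is also a deterministic bound. Lemma B.1 gives $1-H_i(u)\le\frac{w_{\max}}n\big(1+n(1-u)\big)$. Moreover,
$$\zeta\,n(1-u)\le\zeta\log\frac1{u^n}\le\log\frac1\Pi+\zeta\log\frac1\zeta\le\log\frac1\Pi+\frac1e.$$
Since $\int\log(1/\Pi)\,d\Pi=1$, we obtain $Q_2\le(2+1/e)w_{\max}/n$.

*Step 5: conclusion.* By Theorem 5.1, the bias is at most $w_2/(2n)$. Combining (8) and (9) with Steps 3 and 4,
$$\mathbb E\|\widehat F_{\rm PW}-F\|_\infty\le(8+\sqrt2)\sqrt{\frac{w_2}n}+\frac{3w_2}{2n}.$$
This is at most $11\sqrt{w_2/n}$ when $w_2\le n$. When $w_2>n$, the claimed bound is trivial.

Finally, (10) and (11) hold together with probability at least $1-\delta$. On that event, using $w_2\le w_{\max}$,
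$$\|\widehat F_{\rm PW}-F\|_\infty\le(4\sqrt2+4)\sqrt{\frac{w_2\Lambda}n}+\Big(\frac{4\Lambda}3+\frac52+\frac1e\Big)\frac{w_{\max}}n.$$
Since $\Lambda\ge\log6$, the right side is at most $\varepsilon_{\rm PW}$. ∎

### Auxiliary Lemma

**Lemma B.1 (Priority tails).** *Fix a context and use the notation of Appendix B.2. For all $u\in[0,1]$,*
$$\max_j\,(1-J_j(u))\le v_1\Big(\frac1n+1-u\Big),\qquad\sum_j\beta_j(1-J_j(u))^2\le\omega\Big(\frac1n+\frac54(1-u)\Big)^2.$$

**Proof.** By continuity we may take $u>0$. Let $m_j(z)=\int_{[0,z]}\varphi\,dP_j$. We have the identity
$$\min\{(y/u)^{n-1},1\}=y^{n-1}+(n-1)\int_u^1y^{n-1}z^{-n}\mathbb 1_{\{y<z\}}\,dz.$$
Its left side is at least $\mathbb 1_{\{y>u\}}$. Integrating against $P_j$ gives
$$1-J_j(u)\le\frac{v_j}n+\int_u^1\frac{m_j(z)}{z^n}\,dz.\tag{12}$$

*The first bound.* By (F1) and (F2), in phase $k$ the function $m_1$ is a nonnegative constant times $z^n-p_k$. Since $m_1$ is continuous, $m_1(z)/z^n$ is nondecreasing on $(0,1]$. Hence $m_1(z)/z^n\le m_1(1)=v_1$. Also, (2) implies $J_j\ge J_1$ for every $j$. Now apply (12) with $j=1$.

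*The second bound.* In phase $k$, (F1) gives $m_j=J_j\lambda$ for $j\le k$, and $m_j=v_j$ for $j>k$. Since $J_j^2\le J_j$, it follows that $\sum_j\beta_jm_j^2\le V$.

By (F2), $V\le\lambda(\kappa\lambda+p_k)=\lambda z^n\le\varphi z^n$. Using (F3), we therefore have
$$\Big(\frac{z^{2n}}V\Big)'-1=\frac{(\lambda z^n-V)(\lambda z^n+V-2\varphi z^n)}{V^2}\le0.$$
Thus $z^{2n}/V(z)\ge1/\omega-(1-z)$.

Write $h=1-u$, and suppose first that $h\omega\le16/25$. Minkowski's inequality applied to (12) gives
$$\Big(\sum_j\beta_j(1-J_j(u))^2\Big)^{1/2}\le\frac{\sqrt\omega}n+\int_0^h\frac{dy}{\sqrt{1/\omega-y}}=\sqrt\omega\Big(\frac1n+\frac{2h}{1+\sqrt{1-h\omega}}\Big)\le\sqrt\omega\Big(\frac1n+\frac{5h}4\Big).$$
If instead $h\omega>16/25$, then
$$\sum_j\beta_j(1-J_j(u))^2\le\sum_j\beta_j(1-J_j(u))=h\le\frac{25}{16}\,\omega h^2.\qquad∎$$

## Appendix C. Proofs for Risk Estimation (Section 6)

**Proof of Corollary 6.1.** The first claim holds on the single event of Theorem 5.4. If $d_n=0$, then (4) gives
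$$\mathbb E\int h\,d\widehat F_{\rm PW}=\int h\,dF$$
for every bounded measurable $h$. Taking $h(r)=r$ and $h(r)=r^2$, and applying Jensen's inequality to the squared mean, proves the claim for the variance. For a distorted risk $\rho(F)=\int_0^Dg(1-F(t))\,dt$ with $g$ concave, apply Jensen's inequality at each $t$. ∎
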